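# The Price of Optimizing All Scales at Once in Virtual Signals: A Characterization of the Haar Wavelet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-wise variance optimization builds a virtual gyroscope by minimizing a weighted sum of wavelet variances, which leaves the user to decide which time-scales to sacrifice. We ask whether this sacrifice is necessary once past measurements may be used, and whether the answer depends on the wavelet. We define the price of a wavelet as the worst-case factor within which one real-time virtual signal can match, at each of $J$ levels, the best signal designed for that level alone. We show that this price equals the best constant in a corona problem. For the Haar wavelet, and for the Allan variance at arbitrary averaging times, it is bounded by an absolute constant, whatever the noise and the numbers of sensors and levels. For every other finite orthonormal wavelet filter, apart from dilates of the Haar filter, it is unbounded. For the other Daubechies filters it grows as $\exp\{\Theta(\sqrt J)\}$. Finally, if only the Haar wavelet cross-covariance matrices are known, the average loss over the levels can still be bounded, but the best guarantee for the worst level is of order exactly $J$.

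**Index Terms.** Virtual Gyroscopes, Wavelet Variance, Allan Variance, Sensor Fusion, Corona Theorem.

## I. Introduction

An array of low-cost gyroscopes can be combined into a virtual sensor that is more precise than its members. Precision, however, depends on the time-scale, since a device with little white noise may have poor bias stability. Vaccaro and Zaki [1] minimize the long-term drift of the combination under a parametric model. The Scale-wise Variance Optimization (SVO) of Zhang, Cucci, Molinari and Guerrier [2] needs no model. It minimizes a weighted sum of Wavelet Variances (WV), using the Wavelet Cross-CoVariance (WCCV) matrices of the array. The user chooses both the wavelet and the weights, and the experiments in [2] show that gains at some scales are paid for at others.

A classical remedy is to replace constant coefficients by filters that sum to one, as in complementary filtering [3]. This idea is well developed for ensembles of atomic clocks. Greenhall [4] combines a Kalman filter with short-term weights, and Percival and Senior [5] weight the clocks separately at each wavelet level. More recently, Ishizaki et al. [6] balance short- and long-term Allan variance, and Dey et al. [7] derive short- and long-term weights for the Hadamard variance. Both work under integrated white noise models. To our knowledge, no guarantee at all scales is available for arbitrary noise, and the effect of the wavelet on this trade-off has not been studied.

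We therefore ask: *for which wavelets can a single real-time virtual signal be nearly optimal at all scales, whatever the noise?* The answer is that the Haar wavelet is essentially the only one. This may be unexpected, since longer filters separate the scales better.

The proofs rest on the corona theorem, whose role in causal filter design is familiar from control theory [8]. The closest mathematical precedent is the work of Cwikel, McCarthy and Wolff [9] and of Kisliakov and Xu [10]. They show that interpolation between two weighted Hardy spaces is governed by the mean oscillation of the log-ratio of the weights. A similar quantity appears here, but it has to be controlled for arbitrarily many filters at once.

Section II defines the price of a filter bank, and Section III gives an exact formula for it. Section IV characterizes the wavelets with bounded price. Section V determines what can be achieved from the WCCV matrices alone, and Section VI concludes.

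## II. Real-Time Combination of Gyroscope Signals

Let $B$ be the backshift operator, $\mathbb D$ the open unit disc and $\mathbb T$ the unit circle. A *filter bank* is a list $\mathcal H=(H_1,\dots,H_J)$ of nonzero real polynomials. The WV of a signal at level $j$ is
$$\nu_j(S):=\operatorname{var}\{H_j(B)S_t\}.$$
An *array* is a process of errors $\mathbf X_t\in\mathbb R^p$, with $p$ arbitrary, that satisfies one condition:

**(C)** The process $(1-B)^d\mathbf X_t$ is weakly stationary for some $d\ge0$ such that $(1-z)^d$ divides every $H_j$.

A *scaling filter* is a real polynomial $G$ with $G(0)\neq0$, $G(1)=1$ and $|G(\zeta)|^2+|G(-\zeta)|^2=1$ on $\mathbb T$. Up to phase, which does not affect the WV, its maximal-overlap wavelet bank [11] is
$$H_j(z)=G(-z^{2^{j-1}})\prod_{k=0}^{j-2}G(z^{2^k}).\tag{1}$$
The Haar filter $G(z)=(1+z)/2$ gives
$$H_j(z)=\frac{(1-z^{m_j})^2}{2m_j(1-z)}\tag{2}$$
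with $m_j=2^{j-1}$. For arbitrary positive integers $m_j$ we call (2) an *Allan bank*. In the absence of deterministic drift, $2\nu_j$ is then the Allan variance at averaging time $m_j$.

A (real-time) *virtual signal* is
$$S_t=\mathbf C(B)^\top\mathbf X_t,\qquad \mathbf 1_p^\top\mathbf C(z)\equiv1,$$
where $\mathbf C$ is a vector of real polynomials. The constraint ensures that any angular velocity common to the sensors passes without delay or distortion. The SVO corresponds to constant $\mathbf C$.

**Definition.** The *price* $\kappa(\mathcal H)$ is the infimum of the numbers $K$ with the following property. For every array and all virtual signals $S^{(1)},\dots,S^{(J)}$ with $\nu_j(S^{(j)})>0$, there is one virtual signal $S$ such that
$$\nu_j(S)\le K\,\nu_j(S^{(j)}),\qquad j=1,\dots,J.\tag{3}$$

The benchmark $S^{(j)}$ can be the best sensor at level $j$, the SVO signal with all weight on level $j$, or any other real-time design.

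*Remark 1.* Constant coefficients cannot give a bounded factor. Take the Haar bank, a unit white noise and an independent random walk with innovation variance $2^{-J}$. Their WV are $2^{-j}$ and $2^{-J}(4^j+2)/(12\cdot2^j)$. One of the two coefficients has modulus at least $1/2$. The combination is therefore worse than the better sensor by a factor of at least $2^J/48$ at level $1$ or at level $J$.

*Remark 2.* For arbitrary noise, the benchmarks must also work in real time. If $X_{1;t}=\epsilon_t$ is white noise and $X_{2;t}=\epsilon_t+\epsilon_{t-1}$, the offline combination $X_{1;t}-(X_{2;t+1}-X_{1;t+1})$ has no error. Every real-time combination retains $\epsilon_t$.

## III. The Price of a Filter Bank

For $z\in\mathbb D$, let $\mathbb E_z$ denote integration over $\zeta\in\mathbb T$ against the Poisson kernel at $z$, so that $\mathbb E_0$ is the uniform average. We write $\mathbb H^2$ and $\mathbb H^\infty$ for the Hardy spaces and $\|\cdot\|$ for the $L^2(\mathbb T)$ norm. The projections onto nonnegative and negative powers of $\zeta$ are $\Pi_+$ and $\Pi_-$.

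For a real polynomial $H\ne0$, let $H^\circ$ be a real polynomial with the same modulus on $\mathbb T$ and no zeros in $\mathbb D$. It is an outer function, so $\log|H^\circ(z)|=\mathbb E_z\log|H|$.

Fix weights $\omega_j>0$. Let $R$ be the greatest common divisor of the $H_j^\circ$ and put $U_j:=\sqrt{\omega_j}H_j^\circ/R$. The $U_j$ have no common zero. By the Fejér–Riesz theorem, there is a real polynomial $O$ without zeros in $\overline{\mathbb D}$ such that $|O|^2=\sum_j|U_j|^2$ on $\mathbb T$. Put $f_j:=U_j/O$ and
$$K(\boldsymbol\omega):=\inf\Big\{\sup_{\mathbb D}\sum_j|a_j|^2:\ a_j\in\mathbb H^\infty,\ \sum_ja_jf_j=1\Big\}.$$
The function $\sum_j|f_j|^2$ equals $1$ on $\mathbb T$ and is at most $1$ in $\mathbb D$. Its reciprocal is
$$D(\boldsymbol\omega,z):=\frac{\exp\big(\mathbb E_z\log\sum_j\omega_j|H_j|^2\big)}{\sum_j\omega_j\exp\big(\mathbb E_z\log|H_j|^2\big)}.\tag{4}$$
Let $D(\mathcal H):=\sup_{\boldsymbol\omega,z}D(\boldsymbol\omega,z)$. This supremum is unchanged if we rescale the filters, remove a common factor, or allow some weights to vanish.

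We use two published results.

* **Toeplitz corona theorem** [12, Sec. 8.4]. We have $K(\boldsymbol\omega)\le K$ if and only if $\|h\|^2\le K\sum_j\|\Pi_+(\bar f_jh)\|^2$ for all $h\in\mathbb H^2$.
* **Treil–Wick bound** [13, Thm. 0.1]. If $\Delta\ge e$ and $1/\Delta\le\sum_j|f_j|^2\le1$ in $\mathbb D$, then $K(\boldsymbol\omega)^{1/2}\le8.39\,\Delta\log\Delta+\sqrt\Delta$, whatever the number of functions.

The following lemma turns a solution of $\sum_ja_jf_j=1$ into filters that blend the benchmarks.

**Lemma 1.** *Let $K>K(\boldsymbol\omega)$. There are real polynomials $\psi_j$, summing to one and depending only on $(\mathcal H,\boldsymbol\omega,K)$, with the following property. For every array and all virtual signals $S^{(j)}$, the virtual signal $S:=\sum_j\psi_j(B)S^{(j)}$ satisfies*
$$\sum_j\omega_j\nu_j(S)\le K\sum_j\omega_j\nu_j(S^{(j)}).\tag{5}$$

*Proof.* Choose $a_j$ with $\sum a_jf_j=1$ and $\sup\sum|a_j|^2<K$. Averaging $a_j(z)$ with $\overline{a_j(\bar z)}$ makes the coefficients real.

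As $r\uparrow1$, we have $\sum a_j(rz)f_j(z)\to1$ uniformly on $\overline{\mathbb D}$, since the $f_j$ are uniformly continuous. Let $q_j$ be Taylor polynomials of $a_j(rz)/O(z)$. For $r$ near $1$ and high degree, the polynomial $E:=1-\sum q_jU_j$ is uniformly as small as we wish.

Fix real polynomials $b_j$ with $\sum b_jU_j=1$, and put $\psi_j:=(q_j+Eb_j)U_j$. Then $\sum\psi_j=1$. Moreover, $\psi_j=\tilde a_jf_j$, where $\tilde a_j:=(q_j+Eb_j)O$ is uniformly close to $a_j(r\,\cdot)$. We may thus assume that $\sum|\tilde a_j|^2\le K$ on $\mathbb T$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_j\psi_j(\zeta)x_j\Big|^2\le K\sum_j|f_j(\zeta)|^2|x_j|^2,\qquad \zeta\in\mathbb T,\ \mathbf x\in\mathbb C^J.$$
Multiply this inequality between Hermitian forms by the squared modulus of the polynomial $RO/(1-z)^d$. Integrating against the matrix spectral measure of $\big((1-B)^dS^{(j)}\big)_j$ gives (5). ∎

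With two-sided filters, $\psi_j=|f_j|^2$ would give (5) with $K=1$. The price is thus entirely due to causality.

**Theorem 1.** *For every filter bank, $\kappa(\mathcal H)=\sup_{\boldsymbol\omega}K(\boldsymbol\omega)$. In particular, for any $\Delta\ge\max\{D(\mathcal H),e\}$,*
$$D(\mathcal H)\le\kappa(\mathcal H)\le\big(8.39\,\Delta\log\Delta+\sqrt\Delta\big)^2.\tag{6}$$

*Proof.* For the upper bound, let $K'>K>\sup K(\boldsymbol\omega)$, and fix an array and benchmarks. Let $\mathcal U$ be the set of $\mathbf u\in\mathbb R^J$ for which some virtual signal $S$ has $\nu_j(S)/\nu_j(S^{(j)})\le u_j$ for all $j$. This set is convex, because each $\nu_j$ is convex in $\mathbf C$.

If (3) fails with $K'$, then $\mathcal U$ misses the orthant $\{\max_ju_j<K'\}$. Separation gives a probability vector $\boldsymbol\lambda$ with $\boldsymbol\lambda^\top\mathbf u\ge K'$ on $\mathcal U$. But Lemma 1 with $\omega_j=(\lambda_j+\varepsilon)/\nu_j(S^{(j)})$ gives a point of $\mathcal U$ with $\boldsymbol\lambda^\top\mathbf u\le K(1+J\varepsilon)$. This is a contradiction for small $\varepsilon$.

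For the lower bound, fix $\boldsymbol\omega$ and $K>\kappa(\mathcal H)$. Let $g$ be a real Laurent polynomial and let $q_1,\dots,q_J$ be real polynomials. Consider the $J$ sensors
$$X_{j;t}=(g+q_j)(B)\epsilon_t+\eta\,\epsilon_{j;t},$$
where $\eta>0$ and all $\epsilon_t,\epsilon_{j;t}$ are independent standard normal variables.

Every virtual signal is the sum of $(g+q)(B)\epsilon_t$, for some polynomial $q$, and an independent term. Hence
$$\sum_j\omega_j\nu_j(S)\ge\|RO(g+q)\|^2\ge\|\Pi_-(ROg)\|^2.$$
Apply (3) with $S^{(j)}=X_j$ and let $\eta\to0$ to obtain
$$\|\Pi_-(ROg)\|^2\le K\sum_j\|RU_j(g+q_j)\|^2.$$
Since $RU_j$ is outer, Beurling's theorem lets us choose $q_j$ so that $RU_jq_j$ approaches $-\Pi_+(RU_jg)$. With $u=ROg$ we get
$$\|\Pi_-u\|^2\le K\sum_j\|\Pi_-(f_ju)\|^2.$$

Such $u$ are dense among the $L^2$ functions with real Fourier coefficients. Because the $f_j$ have real coefficients, the inequality extends to all $u\in L^2$ by separating the real and imaginary parts of the coefficients. Taking $u=\bar\zeta\bar h$ with $h\in\mathbb H^2$, the Toeplitz corona theorem gives $K(\boldsymbol\omega)\le K$.

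Finally, $K(\boldsymbol\omega)\ge D(\boldsymbol\omega,z)$ by the Cauchy–Schwarz inequality. Together with the Treil–Wick bound, this proves (6). ∎

*Remark 3.* The lower bound uses only $J$ sensors with Gaussian finite moving average errors, and its benchmarks are the sensors themselves. The price is therefore the same if we impose the short-memory and moment conditions of [2], or if we only try to match the best sensor at each level.

## IV. Dependence on the Wavelet

We write $\kappa_J(G)$ for the price of the first $J$ levels of (1).

### A. The Haar Wavelet

**Theorem 2.** *Every Allan bank satisfies $D(\mathcal H)\le26.4$ and $\kappa(\mathcal H)<731^2$. For the Haar filter, $\kappa_J(G)>16$ for all sufficiently large $J$.*

*Proof.* Removing the common factor in (2) and absorbing constants into the weights, we must bound
$$\frac{\exp(\mathbb E_z\log W)}{\sum_j\omega_j|1-z^{m_j}|^4},\qquad W(\zeta):=\sum_j\omega_j|1-\zeta^{m_j}|^4.\tag{7}$$
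By continuity we may take $z=e^{i\theta-y}$ with $y>0$. Under $\mathbb E_z$, the point $\zeta$ has the law of $e^{i(\theta+yx)}$, where $x$ is a standard Cauchy variable. Put
$$w(x):=\frac{144}{(4+x^2)(9+x^2)}.$$
Since $\mathbb E\log(a^2+x^2)=2\log(1+a)$ for $a>0$, we have $\mathbb E\log w=0$. Jensen's inequality gives
$$\exp(\mathbb E_z\log W)\le\mathbb E[wW].\tag{8}$$
By partial fractions, $\mathbb E[w(x)\cos tx]=\rho(e^{-t})$ for $t\ge0$, where
$$\rho(s):=\tfrac65(5s-4s^2+s^3).$$

Fix $m$, and set $s=e^{-my}$ and $v=1-\cos m\theta$. Using $|1-e^{i\phi}|^4=6-8\cos\phi+2\cos2\phi$, we find
$$\begin{aligned}\mathbb E\big[w|1-\zeta^m|^4\big]&=6\rho(1)-8\rho(s)\cos m\theta+2\rho(s^2)\cos2m\theta\\&=\tfrac65\Big[(12+8s+2s^2)\,(1-s)^4\\&\qquad+(10+2s-4s^2-2s^3)\,4s(1-s)^2v\\&\qquad+(5-4s^2+s^4)\,4s^2v^2\Big].\end{aligned}$$
On the other hand,
$$|1-z^m|^4=(1-s)^4+4s(1-s)^2v+4s^2v^2.$$
The three polynomials multiplying these terms are at most $22$ on $[0,1]$. Thus $\mathbb E[w|1-\zeta^m|^4]\le26.4\,|1-z^m|^4$ for every $m$, with the same $w$. Summing over $j$ and using (8) shows that (7) is at most $26.4$. Then (6) gives $\kappa^{1/2}<731$.

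For the lower bound, take $z=e^{-y}$. Put weight $y^{-4}$ on $m=1$ and weight $1/n$ on each of $m=2^n,\dots,2^{2n-1}$. As $n\to\infty$, orthogonality gives $W\to y^{-4}|1-\zeta|^4+6$ in $L^2$. Also, $y^{-4}|1-\zeta|^4\le W\le16(y^{-4}+1)$, so dominated convergence applies to $\log W$. The denominator of (7) tends to $y^{-4}(1-e^{-y})^4+1$.

Letting $y\to0$ and using Fatou's lemma, we obtain
$$\sup_JD(\mathcal H)\ge\tfrac12\exp\mathbb E\log(6+x^4)=\tfrac12\big(1+\sqrt2\,6^{1/4}+\sqrt6\big)^2>16.$$
The equality holds because $6+x^4=|P(ix)|^2$, where $P(s)=s^2+\sqrt2\,6^{1/4}s+\sqrt6$ has no zeros in the right half-plane. Since $D(\mathcal H)$ is nondecreasing in $J$, (6) completes the proof. ∎

Thus, over any finite range of averaging times, one real-time signal has an Allan variance curve within a fixed factor of the lower envelope of any collection of real-time designs.

### B. All Other Wavelets

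Let $G$ be a scaling filter of degree $L$. Write $G^\circ(z)=G^\circ(0)\prod_{l=1}^L(1-\alpha_lz)$, where $0<|\alpha_l|\le1$. With $\delta_\alpha$ the unit mass at $\alpha$, define
$$\mu:=\sum_{l=1}^L\sum_{i\ge0}2^{-i}\delta_{\alpha_l^{2^i}},\qquad \sigma^2:=\frac12\sum_{n\ge1\ \mathrm{odd}}\frac1{n^2}\Big|\int\alpha^n\,d\mu\Big|^2,\qquad\gamma:=\sigma\sqrt{8/\pi}.$$
The following lemma is proved in Appendix A.

**Lemma 2.** *If $\sigma=0$, then $G(z)=(1+z^L)/2$ with $L$ odd.*

**Theorem 3.** *The sequence $\kappa_J(G)$ is bounded if and only if $G(z)=(1+z^L)/2$ with $L$ odd. For every other scaling filter,*
$$\liminf_{J\to\infty}\frac{\log\kappa_J(G)}{\sqrt J}\ge\gamma>0.$$
*If in addition $-1$ is the only zero of $G$ on $\mathbb T$, then*
$$\limsup_{J\to\infty}\frac{\log\kappa_J(G)}{\sqrt J}\le2\gamma.$$

The additional condition holds for the Daubechies filters, both extremal phase and least asymmetric [14, Ch. 6 and 8]. Their price is therefore $\exp\{\Theta(\sqrt J)\}$ as soon as they have two vanishing moments.

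*Proof.* If $G=(1+z^L)/2$, then (1) is the Allan bank with $m_j=L2^{j-1}$, up to scalings and a common factor. Theorem 2 and (6) show that the price is bounded. Otherwise $\sigma>0$ by Lemma 2, and we proceed in three steps.

*Step 1: reduction to a maximum.* Put $u_j:=\log|H_j|$ and
$$\beta:=\sup_{z\in\mathbb D}\mathbb E_z\max_{j\le J}\,(u_j-\mathbb E_zu_j).$$
For any filter bank,
$$2\beta-\log J\le\log D(\mathcal H)\le2\beta.\tag{9}$$
The left inequality follows from (4) with $\omega_j=e^{-2\mathbb E_zu_j}$. The right one follows from
$$\sum_j\omega_je^{2u_j}\le e^{2\max_j(u_j-\mathbb E_zu_j)}\sum_j\omega_je^{2\mathbb E_zu_j}.$$
By (6) and (9), it suffices to show that $\beta\ge(\gamma/2+o(1))\sqrt J$, and that the reverse inequality holds under the additional condition.

*Step 2: lower bound.* We use Gordin's martingale decomposition [15]. Let $\tau(\zeta):=\zeta^2$, and let $\mathcal Lh(\zeta)$ be the average of $h$ over the two square roots of $\zeta$.

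The functions $\ell_\alpha(\zeta):=\log|1-\alpha\zeta|$, with $|\alpha|\le1$, are bounded in $L^2$ and satisfy $\mathcal L\ell_\alpha=\frac12\ell_{\alpha^2}$. We can therefore define, in $L^2$,
$$b:=\log|G|-\mathbb E_0\log|G|=\sum_l\ell_{\alpha_l},\qquad\varphi:=\sum_{i\ge1}\mathcal L^ib,\qquad\xi:=b+\varphi-\varphi\circ\tau.$$
Then $\mathcal L\xi=0$, which means that $\xi(-\zeta)=-\xi(\zeta)$. So $\xi$ is the odd part of $b+\varphi=\int\ell_\alpha\,d\mu$, and its Fourier series gives $\|\xi\|=\sigma$. With $M_n:=\sum_{k<n}\xi\circ\tau^k$, formula (1) becomes
$$u_j-\mathbb E_0u_j=M_{j-1}-\varphi+\{\varphi+b(-\,\cdot)\}\circ\tau^{j-1}.\tag{10}$$

Let $\zeta_0$ be uniform on $\mathbb T$, and let $\zeta_{k+1}$ be a uniformly chosen square root of $\zeta_k$. This chain is the time reversal of the ergodic map $\tau$. Since $\xi$ is odd, $\xi(\zeta_k)$ is a stationary ergodic martingale difference sequence with variance $\sigma^2$.

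Its partial sums $Z_n$, scaled by $\sqrt n$, therefore converge as a process to $\sigma$ times Brownian motion [16, Thm. 18.3]. Under $\mathbb E_0$, the vector $(M_k)_{k\le n}$ has the law of $(Z_n-Z_{n-k})_{k\le n}$. Doob's inequality provides uniform integrability, so
$$\mathbb E_0\max_{0\le k\le n}M_k=\big(\sigma\sqrt{2/\pi}+o(1)\big)\sqrt n=(\gamma/2+o(1))\sqrt n.\tag{11}$$
For any $h\in L^2$ we also have
$$\mathbb E_0\max_{k\le J}|h\circ\tau^k|=o(\sqrt J),\tag{12}$$
because for every $A$ the squared maximum is at most $A^2+\sum_{k\le J}(h^2\mathbf 1_{|h|>A})\circ\tau^k$. Taking $z=0$ and combining (10)–(12) proves the lower bound on $\beta$.

*Step 3: upper bound.* Write $G=(1+z)^NQ$, where $Q$ has no zeros on $\mathbb T$. The function $q(z):=\log|Q^\circ(z)/Q^\circ(0)|$ is harmonic and Lipschitz on $\overline{\mathbb D}$, with $q(0)=0$. Put $V_n:=\sum_{k<n}q\circ\tau^k$. Up to a constant,
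$$u_j=2N\log|1-\zeta^{2^{j-1}}|-N\log|1-\zeta|+\log|Q(-\zeta^{2^{j-1}})|+V_{j-1}.$$

The quantity $\beta$ is subadditive over these four families. The first contributes $O(\log J)$, by (9) and Theorem 2. The second does not depend on $j$ and contributes zero. The third is uniformly bounded.

For the fourth, note that $q=b-N(\ell_1\circ\tau-\ell_1)$ on $\mathbb T$. Hence $V_n=M_n+h\circ\tau^n-h$ with $h=\varphi-N\ell_1\in L^2$. By (11) and (12), the nonnegative function $V^*:=\max_{0\le n\le J}V_n$ satisfies
$$\mathbb E_0V^*=(\gamma/2+o(1))\sqrt J.$$

It remains to pass from $\mathbb E_0$ to $\mathbb E_z$. The map $\tau$ sends the Poisson measure at $z$ to the one at $z^2$, so $\mathbb E_z(q\circ\tau^k)=q(z^{2^k})$. Fix $0<\varepsilon<1/2$, and let $n\ge0$ be minimal with $|z|^{2^n}\le\varepsilon$. Then
$$\max_{j\le J}(V_{j-1}-\mathbb E_zV_{j-1})\le\sum_{k<n}|q(\zeta^{2^k})-q(z^{2^k})|+\sum_{k\ge n}|q(z^{2^k})|+V^*\circ\tau^n.$$
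For $k<n$,
$$\mathbb E_z|\zeta^{2^k}-z^{2^k}|^2=1-|z|^{2^{k+1}}\le2^{k+2-n}\log(1/\varepsilon).$$
Since $q$ is Lipschitz and $q(0)=0$, both sums have expectation $O_\varepsilon(1)$, uniformly in $z$ and $J$.

Under $\mathbb E_z$, the density of $\tau^n(\zeta)$ is at most $(1+\varepsilon)/(1-\varepsilon)$. Therefore
$$\beta\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathbb E_0V^*+O_\varepsilon(1)+O(\log J).$$
Letting $J\to\infty$ and then $\varepsilon\to0$ finishes the proof. ∎

*Remark 4.* Two sensors already show the failure. For the bank $(H_1,H_J)$, formula (10) gives
$$\beta\ge\mathbb E_0\max(M_{J-1},0)-O(1)=(\gamma/4+o(1))\sqrt J.$$
By (9) and Remark 3, there is a pair of Gaussian sensors for which every real-time combination is worse than the better sensor, at level $1$ or at level $J$, by a factor of at least $\exp\{(\gamma/2-o(1))\sqrt J\}$.

## V. Design from the Wavelet Cross-Covariance

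The signal provided by Theorem 2 depends on the spectrum of the array. The SVO uses much less information, namely the lag-zero WCCV matrices $\mathbf A_j:=\operatorname{var}\{H_j(B)\mathbf X_t\}$. We now determine how much can be guaranteed from these matrices.

Consider the Haar bank and assume that every $\mathbf A_j$ is positive definite. The smallest WV that constant coefficients can reach at level $j$ is
$$v_j:=(\mathbf 1_p^\top\mathbf A_j^{-1}\mathbf 1_p)^{-1},$$
attained at $\mathbf c_j:=v_j\mathbf A_j^{-1}\mathbf 1_p$ [2]. Given positive definite estimates $\widehat{\mathbf A}_j$, define $\hat v_j$ and $\hat{\mathbf c}_j$ in the same way. Take $\psi_j$ from Lemma 1 with $\omega_j=1/\hat v_j$ and $K=731^2$, and put
$$\widehat S_t:=\sum_{j=1}^J\psi_j(B)\,\hat{\mathbf c}_j^\top\mathbf X_t.$$
We evaluate $\nu_j(\widehat S)$ out of sample, with the filter held fixed.

**Theorem 4.** *(i) If $\lambda^{-1}\mathbf A_j\preceq\widehat{\mathbf A}_j\preceq\lambda\mathbf A_j$ for all $j$, then*
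$$\frac1J\sum_{j=1}^J\frac{\nu_j(\widehat S)}{v_j}\le731^2\lambda^2.$$
*In particular, $\max_j\nu_j(\widehat S)/v_j\le731^2\lambda^2J$.*

*(ii) There is an absolute constant $c>0$ with the following property. For every $J\ge2$, there are $J$ arrays with the same matrices $\mathbf A_1,\dots,\mathbf A_J$ such that every filter $\mathbf C$ has $\max_j\nu_j(S)/v_j\ge cJ$ on at least one of them.*

*Proof.* For (i), we have $\hat{\mathbf c}_j^\top\mathbf A_j\hat{\mathbf c}_j\le\lambda\hat v_j$ and $\hat v_j\le\lambda v_j$. By (5),
$$\sum_j\frac{\nu_j(\widehat S)}{v_j}\le\lambda\sum_j\frac{\nu_j(\widehat S)}{\hat v_j}\le\lambda K\sum_j\frac{\hat{\mathbf c}_j^\top\mathbf A_j\hat{\mathbf c}_j}{\hat v_j}\le\lambda^2KJ.$$
Part (ii) is proved in Appendix B. ∎

Under the conditions of [2], the sample WCCV matrices are consistent for fixed $J$. The hypothesis of (i) then holds for any $\lambda>1$ with probability tending to one. Part (ii) quantifies the cost, for sensor fusion, of the fact that Allan variances do not determine the spectrum, an ambiguity studied by Greenhall [17].

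## VI. Conclusions

The size of the trade-off between time-scales depends on the wavelet used to measure it. For the Haar wavelet and the Allan variance, real-time filtering reduces it to an absolute factor without any noise model. Among finite orthonormal filters, only the Haar filter and its dilates have this property. The matrices already computed by the SVO suffice to obtain such a factor on average over the levels, but not at every level.

The constants remain open. In terms of Allan deviation, the best universal factor lies between $4$ and $731$, and the upper value comes from a general corona estimate that we do not expect to be tight here. The two exponents in Theorem 3 differ by a factor of two. The growth is also slow, with $\gamma\approx0.34$ for the four-tap Daubechies filter, so our bounds do not rank wavelets at practical values of $J$. For a given array and filter length, minimizing the factor in (3) is a convex program whose solution does not involve these constants.

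## Appendix

### A. Proof of Lemma 2

Let $\chi$ be the difference between $\mu$ and its image under $\alpha\mapsto-\alpha$. If $\sigma=0$, then $\int\alpha^n\,d\chi=0$ for all $n\ge0$.

Suppose that $\chi\ne0$. The set of moduli of its atoms can accumulate only at $0$, so there is an atom $\alpha_0$ of largest modulus. By dominated convergence,
$$0=\frac1n\sum_{k<n}\int(\alpha/\alpha_0)^k\,d\chi\longrightarrow\chi(\{\alpha_0\}),$$
which is a contradiction. Hence $\mu$ is symmetric.

By the definition of $\mu$,
$$\mu(\{\alpha^2\})\ge\tfrac12\mu(\{\alpha\})+\tfrac12\mu(\{-\alpha\})=\mu(\{\alpha\}).$$
Since $\mu$ is finite, every atom has a finite orbit under squaring. Thus $|\alpha_l|=1$ for all $l$, and all zeros of $G$ lie on $\mathbb T$. As $G$ is real and $G(1)=1$, it follows that $z^LG(1/z)=G(z)$.

We finish with the classical argument for symmetric orthonormal filters [14, Sec. 8.1]. The orthonormality relation becomes
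$$G(z)^2+(-1)^LG(-z)^2=z^L.$$
We have $L\ge1$ because $G(-1)=0$, and setting $z=0$ shows that $L$ is odd. The left side then factors as $\{G(z)+G(-z)\}\{G(z)-G(-z)\}$, so both factors are monomials. Hence $G=g_0+g_Lz^L$, and the values $G(1)=1$ and $G(-1)=0$ give $g_0=g_L=1/2$. ∎

### B. Proof of Theorem 4(ii)

All indices range over $1,\dots,J$. A *line of mass $m$ at frequency $f$* is a sinusoid of that frequency with uniform random phase and variance $m\sin^2\pi f$. All phases are independent.

Multiply the WV at level $l$ by $4^{l-1}$, which leaves the ratios $\nu_l/v_l$ unchanged. By (2), a line then contributes $m\,d_l(f)$ at level $l$, where
$$d_l(f):=\sin^4(2^{l-1}\pi f).$$
We have $d_l(2^{-n})=0$ for $l>n$ and $d_l(2^{-n})=t_{n-l}$ for $l\le n$, where
$$t_0=1,\qquad t_1=\tfrac14,\qquad t_r=\sin^4(2^{-r-1}\pi)\le6.1\cdot16^{-r}.$$
For $j\ne k$, put $f_{jk}:=2^{-j}+2^{-k}$. Direct evaluation and the inequality $|\sin(a+b)|\le|\sin a|+|\sin b|$ give
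$$d_j(f_{jk}),\,d_k(f_{jk})\ge\tfrac14,\qquad d_l(f_{jk})\le100\big(16^{-|l-j|}+16^{-|l-k|}\big).\tag{13}$$

*The arrays.* Array $k$ has $J$ independent sensors. Sensor $i$ carries a line of mass $2^{|i-j|}$ at $f_{jk}$ for each $j\neq k$ with $|i-j|\le|i-k|$. Let $\mathbf a_i^{(k)}\in\mathbb R^J$ be its vector of WV, and define
$$\|\mathbf x\|_i:=\max_l2^{-|i-l|}|x_l|.$$
Each mass is at most $2^{|i-l|}2^{|l-j|}$. The total mass is at most $4\cdot2^{|i-k|}\le4\cdot2^{|i-l|}2^{|l-k|}$. Applying these two bounds to the two terms in (13) gives $\|\mathbf a_i^{(k)}\|_i\le C_0$ for an absolute constant $C_0$.

*Equalizing the WCCV.* The matrix $\mathbf M:=(d_l(2^{-n}))_{l,n}$ satisfies
$$\|\mathbf M-\mathbf I\|_i\le\sum_{r\ge1}2^rt_r\le\tfrac12+\tfrac{6.1}{56}<\tfrac23$$
in operator norm. Hence $\|\mathbf M^{-1}\mathbf a_i^{(k)}\|_i\le3C_0$. With $\mathbf y_i:=(4C_02^{|i-n|})_n$, the vector $\mathbf y_i-\mathbf M^{-1}\mathbf a_i^{(k)}$ therefore has positive entries. Add lines with these masses, at the frequencies $2^{-n}$, to sensor $i$ of array $k$.

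Its vector of WV becomes $\mathbf M\mathbf y_i$, which does not depend on $k$. All $J$ arrays now have the same diagonal positive definite matrices $\mathbf A_l$, and
$$v_i\le(\mathbf M\mathbf y_i)_i\le7C_0.$$

*The loss.* Fix a filter and write $C_i(f)$ for its frequency responses, so that $\sum_iC_i(f)=1$. Let $\nu_k^{(k)}$ be the WV of its output at level $k$ on array $k$.

Keep only the lines at the frequencies $f_{jk}$. For a given pair $j<k$, sensor $i$ carries mass $2^{\min(|i-j|,|i-k|)}$ at $f_{jk}$ in at least one of the arrays $j$ and $k$. By (13),
$$\sum_k\nu_k^{(k)}\ge\frac14\sum_{j<k}\sum_i2^{\min(|i-j|,|i-k|)}|C_i(f_{jk})|^2\ge\frac1{24}\binom J2.$$
The last step is the Cauchy–Schwarz inequality, with $\sum_i2^{-\min(|i-j|,|i-k|)}\le6$. Hence $\nu_k^{(k)}\ge(J-1)/48$ for some $k$, and
$$\frac{\nu_k^{(k)}}{v_k}\ge\frac{J-1}{336\,C_0}\ge\frac{J}{672\,C_0}.\qquad∎$$
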